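# Monotone Weak Orders on Acts Decided by Finitely Many Ordinal Tests Are Lexicographic

Claude

*Autonomous unpublished manuscript*

## Abstract

A weak order on acts that depends only on which act is better in each state is lexicographic. Fargier and Perny proposed to avoid this conclusion by keeping ordinality and giving up independence. We determine what such relaxations can achieve, for finitely many states, totally ordered consequences and monotone preferences defined on all acts. We assume only that the preference is decided by finitely many comparisons between monotonically recoded consequences. This covers reference points, thresholds, vetoes, qualitative utilities, leximin and qualitative stochastic dominance.

Such a preference is a weak order if and only if it is lexicographic over finitely many scores, each of which reads a single consequence, selected and recoded according to a finite classification of the act. The size of the representation is bounded independently of the number of consequences. If only the strict preference is transitive, it is the unanimity of such lexicographic rules.

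## 1 INTRODUCTION

Qualitative decision theory looks for rules that are as coherent as Savage's (1954) but need no numerical input. Fargier and Perny (1999) formalized "qualitative" by an axiom of Qualitative Independence (QI): to compare two acts, the Decision Maker (DM) records only which one is better in each state. With at least three consequences, a transitive strict preference then forces a hierarchy of oligarchies of states, and a weak order forces a lexicographic rule (see also Fishburn (1975); Dubois, Fargier and Perny (2003)). They concluded that independence should be dropped, suggested reference points and qualitative dominance, and left the resulting theory open.

Particular relaxations have been studied one at a time. Perny and Rolland (2006), Rolland (2013) and Bouyssou and Marchant (2013) analyse models with reference points. Bouyssou and Pirlot (2002, 2005) classify models by the preference differences they distinguish. In social choice, Gevers (1979) and Roberts (1980) obtained dictatorships of a rank from anonymity and comparisons of levels. This leaves open whether some other combination of ordinal information yields transitive rules of an entirely different form.

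We settle this question for all monotone preferences on $X^S$, with $S$ finite and $X$ totally ordered, that are decided by finitely many ordinal tests. Neither the sure-thing principle nor any symmetry or invariance is assumed.

- Such a weak order is lexicographic over scores that each read one consequence. Everything else about the act enters through a finite classification. The converse holds, and all bounds depend only on the numbers of states and tests (Theorem 1).
- If only the strict preference is transitive, it is the unanimity of such rules (Theorem 2). For acyclicity this fails.
- Suppose that $X$ is finite, the strict preference is transitive, and each state reports one of $q$ grades of difference (QI allows three). Then the consequences in each state split into fewer than $5^q$ kinds, and a classical hierarchy of criteria reappears on every product of kinds (Theorem 3). Exponentially many kinds can be necessary.

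The closest mathematical results come from logic. Definable linear orders embed definably into lexicographic orders in o-minimal groups (Ramakrishnan (2013)) and in Presburger arithmetic (Pakhomov and Zapryagaev (2022)). Bojańczyk, Kiefer and Lhote (2019) prove a related Domination Lemma for first-order definable orders on tuples of positions in a word. None of these settings allows arbitrary monotone recodings of the scale. Our proof rests on counting the thresholds at which a level of preference can be crossed.

Section 2 reviews the models concerned and Section 3 states the axioms. Section 4 proves the representation theorems. Section 5 discusses their limits.

## 2 EXAMPLES AND MOTIVATIONS

Let $S$ be a set of $n$ states. The set $X$ of consequences is a *chain*, that is, a totally ordered set, indifferent consequences being identified. It may be infinite unless we say otherwise. The DM's preference on the set $X^S$ of acts is $\succsim$, with strict part $\succ$ and indifference $\sim$. We write $f\ge g$ when $f(s)\ge g(s)$ for all $s$. The act $x\{s\}f$ gives $x$ in state $s$ and agrees with $f$ elsewhere.

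### 2.1 COMPARISONS WITHIN STATES

A lifting rule compares the likelihoods of the events $\{s:f(s)\ge g(s)\}$ and $\{s:g(s)\ge f(s)\}$. A rule with a reference act $h$ also uses the comparisons $f(s)\ge h(s)$ and $g(s)\ge h(s)$. Thresholds, vetoes and grades of intensity use comparisons such as $u(f(s))\ge u(g(s))+c$. These additions do produce new weak orders.

**Example 1** *Let $X=\mathbb R$ and rank acts lexicographically by $(\lfloor f(s_1)\rfloor,\ f(s_2),\ f(s_1))$. The first state is consulted twice, coarsely and then finely. Neither state is decisive.*

**Example 2** *Let $X=\mathbb R$ and rank acts by $f(s_1)+|\{s\ne s_1: f(s)\ge 0\}|$. The other states can compensate for a loss in $s_1$, but only through finitely many categories.*

### 2.2 COMPARISONS ACROSS STATES

The qualitative utilities of Dubois and Prade (1995), and Sugeno integrals in general, have the form

$$v(f)=\max_{1\le i\le N}\ \min_{s\in S}\ \beta_{i,s}(f(s)),\tag{1}$$

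where the $\beta_{i,s}$ are nondecreasing maps into a common chain. Whether $v(f)\ge v(g)$ is decided by the comparisons $\beta_{i,s}(f(s))\ge\beta_{j,t}(g(t))$. Maximin over the most plausible states is a special case. Quantiles, leximin and the qualitative dominance relations of Fargier and Perny are decided by the order of the $2n$ consequences of $f$ and $g$.

**Example 3** *Leximin reads the worst consequence, then the second worst, and so on. Each step reads one consequence, but its state depends on the act.*

We shall see that the three examples show all the ways in which a qualitative weak order can depart from a lexicographic order of the states.

## 3 A QUALITATIVE FRAMEWORK WITHOUT INDEPENDENCE

### 3.1 RATIONALITY AXIOMS

**Axiom S1.** $\succsim$ is complete and transitive.

**Axiom QT.** $\succsim$ is reflexive and $\succ$ is transitive.

**Axiom M (Monotonicity).** If $f'\ge f\succsim g\ge g'$, then $f'\succsim g'$.

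Axiom M implies the same property for $\succ$. Under S1 it says that $f\ge g$ implies $f\succsim g$, which follows from Savage's third postulate by changing one state at a time.

### 3.2 ORDINAL TESTS

Consider variables ranging over $X$, each attached to a state. In particular, $f(s)$ and $g(s)$ are attached to $s$.

**Definition 1 (Tests)** *A* recoding *is a nondecreasing map from $X$ to a chain. A* test *is a condition $\alpha(y)\ge\beta(z)$, where $\alpha,\beta$ are recodings into a common chain and $y,z$ are variables, possibly the same. It is* local *if $y$ and $z$ are attached to the same state. A test on a pair $(f,g)$ is* direct *if one of its variables belongs to $f$ and the other to $g$.*

Constant recodings give comparisons with reference levels. Two elementary facts will be used repeatedly.

- The negation of a test is a test, since $\beta(z)>\alpha(y)$ means $(\beta(z),0)\ge(\alpha(y),1)$ lexicographically.
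- The solutions of a conjunction of tests are closed under coordinatewise minimum, since recodings preserve minima.

**Axiom Q($k$).** There are $k$ tests on the variables $f(s),g(s)$, $s\in S$, whose outcomes determine whether $f\succsim g$.

**Axiom LQ($k$).** Axiom Q($k$) holds with local tests.

The outcomes may be combined in any way, for instance by weighted voting or through a likelihood relation on events. Every model of Section 2 satisfies Q($k$) for some $k$, and those of Section 2.1 satisfy LQ($k$). Ranking by $f(s_1)+f(s_2)$ on $X=\mathbb Z$ satisfies no Q($k$): the set $\{f:f\succsim(0,0)\}$ has infinitely many minimal elements, so it is not a finite union of sets closed under minimum.

The local axiom can be stated without recodings.

**Axiom QI($q$).** For each state $s$ there is a map $d_s$ on $X^2$, with at most $q$ values, such that $(d_s(f(s),g(s)))_{s\in S}$ determines whether $f\succsim g$ and whether $g\succsim f$.

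QI is the case where the values are "better", "equal" and "worse". Following Bouyssou and Pirlot (2002), we replace $d_s$ by a canonical map. Let $\gamma(f,g)\in\{0,1\}^2$ list the truth values of $f\succsim g$ and of not$(g\succsim f)$. Thus $f\succ g$ means $\gamma(f,g)=(1,1)$. The *word* $W_s(x,y)$ is the function

$$(f,g)\longmapsto\gamma(x\{s\}f,\ y\{s\}g).$$

Words are ordered pointwise, and under QI($q$) each state has at most $q$ of them. Changing one state at a time shows that $\gamma(f,g)$ is a nondecreasing function of the words $W_s(f(s),g(s))$. Under M, $W_s(x,y)$ is nondecreasing in $x$ and nonincreasing in $y$. Finally, $W_s(x,y)\mapsto W_s(y,x)$ is a well-defined order-reversing involution, which we call *reversal*.

**Proposition 1** *Under M, QI($q$) implies LQ($nq$) with direct tests, and LQ($k$) implies QI($4^k$).*

*Proof.* For a word $\kappa$ of state $s$, put $\alpha(x)=\{z:W_s(x,z)\ge\kappa\}$ and $\beta(y)=\{z:z\le y\}$. These are recodings into the chain of lower sets of $X$, and $W_s(x,y)\ge\kappa$ holds exactly when $\alpha(x)\supseteq\beta(y)$. These tests determine all the words. Conversely, let $d_s$ list the outcomes of the tests attached to $s$, for $(f,g)$ and for $(g,f)$. ∎

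### 3.3 LEXICOGRAPHIC RULES

**Definition 2 (Scores)** *A* score of size $K$ *is a map from $X^S$ to a chain, of the form*

$$u(f)=\alpha_\tau(f(s_\tau)).$$

*Here $\tau=\tau(f)$ lists the outcomes of $K$ tests on the consequences of $f$, and each $\tau$ is assigned a state $s_\tau$ and a recoding $\alpha_\tau$. The score is* local *if the tests are local and $s_\tau$ does not depend on $\tau$.*

A local score therefore reads a fixed state. About any other state, it knows only in which of finitely many categories the consequence lies.

**Definition 3** *A* lexicographic rule *of length $L$ and size $K$ is given by scores $u_1,\dots,u_L$ of size $K$, with*

$$f\succsim g\iff (u_1(f),\dots,u_L(f))\ \ge_{\rm lex}\ (u_1(g),\dots,u_L(g)).$$

## 4 THE TRANSITIVITY OF QUALITATIVE PREFERENCES

In this section, "bounded" means bounded by a function of $n$ and $k$ alone.

### 4.1 ELIMINATION AND ACTIVE THRESHOLDS

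Here $X=\{1,\dots,m\}$. The first lemma is an elimination in the style of Fourier and Motzkin. It is a finite form of quantifier elimination for chains with monotone relations (Simon (2011)).

**Lemma 1** *Let $Z(x,y_1,\dots,y_p)$ be a Boolean combination of $k$ tests. The set of $(y_1,\dots,y_p)$ for which $Z$ has a solution $x$ splits into pieces on each of which the least solution is either constant or a nondecreasing function of one variable $y_i$. The pieces are Boolean combinations of a common list of tests, whose length is bounded in terms of $k$. If the given tests are local, so are the new ones, and $y_i$ is attached to the same state as $x$.*

*Proof.* Write $Z$ as a disjunction of at most $2^k$ conjunctions of $k$ tests, and consider one conjunction. Its tests on $x$ alone define a set $P\subseteq X$. A test linking $x$ with $y_i$ is a lower bound $x\ge\lambda(y_i)$ or an upper bound $x\le\mu(y_i)$, where $\lambda,\mu$ are nondecreasing with values in $\{0,\dots,m+1\}$. Add the bounds $1\le x\le m$.

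Replace each lower bound by the least element of $P\cup\{m+1\}$ that is at least as large. It remains nondecreasing. The conjunction is now solvable exactly when its tests not involving $x$ hold and every lower bound is at most every upper bound. In that case its least solution is the greatest lower bound.

The least solution of $Z$ is the smallest of these values among the solvable conjunctions. It therefore suffices to list the tests not involving $x$ and all comparisons between two bounds. In the local case, every nonconstant bound depends on a variable attached to the state of $x$. ∎

Call a relation *simple* if it is a Boolean combination of a bounded number of tests. Under LQ($k$) we also require these tests to be local. By Lemma 1, a formula of bounded length built from simple relations, constants, connectives and quantifiers over consequences or acts defines a simple relation. In the local case the formula may compare only variables attached to the same state. All our formulas respect this restriction.

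Assume now S1 and M. A *cut* is the empty set or a set $\{f:f\succsim g\}$. A *threshold* is a pair $(s,x)$ with $s\in S$ and $2\le x\le m$.

**Definition 4** *The threshold $(s,x)$ is* active *at a cut $U$ if, for some act $h$, we have $x\{s\}h\in U$ and $(x-1)\{s\}h\notin U$.*

**Lemma 2** *Under S1, M and Q($k$), at most $n2^k$ thresholds are active at any cut. If the tests are direct, at most $k$ are.*

*Proof.* Let $U=\{f:f\succsim g\}$. It is a union of at most $2^k$ sets closed under minimum, so it has at most $2^k$ minimal elements for $\ge$. Suppose $h$ witnesses that $(s,x)$ is active, and take a minimal $h'\in U$ with $h'\le x\{s\}h$. Then $h'(s)=x$, since otherwise M would put $(x-1)\{s\}h$ in $U$. This gives the first bound.

With $g$ fixed, a direct test changes its outcome at no more than one threshold. Some test must change its outcome at each active threshold, which gives the second bound. ∎

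### 4.2 MODELS COMPATIBLE WITH A WEAK ORDER

**Theorem 1** *Let $S$ have $n$ states, let $X$ be any chain, and let $\succsim$ satisfy S1, M and Q($k$). Put $w=k$ if the tests are direct, and $w=n2^k$ otherwise.*

*i) $\succsim$ is a lexicographic rule of length $w+1$, whose size is bounded in terms of $n$ and $k$.*

*ii) If the tests are local, $\succsim$ is a lexicographic rule of length $n(w+1)$ with local scores, whose size is bounded in terms of $n$ and $k$.*

*Conversely, every lexicographic rule satisfies S1 and Q($k'$), where $k'$ depends only on its length and size. It satisfies LQ($k'$) if its scores are local.*

*Proof.* For the converse, take the tests of each score on $f$ and on $g$. Add the comparisons in both directions between $\alpha_\tau(f(s_\tau))$ and $\alpha_{\tau'}(g(s_{\tau'}))$, for all $\tau,\tau'$. These tests decide the lexicographic comparison, and they are local if the scores are.

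We prove i) and ii) first for $X=\{1,\dots,m\}$.

**Step 1: refining a band.** A *band* is a nonempty union $I$ of consecutive indifference classes. Its two *boundary cuts* are

$$U=\{h: h\succsim f\text{ for some }f\in I\},\qquad U'=\{h:h\succ f\text{ for all }f\in I\},$$

so that $I=U\setminus U'$. For each threshold $(s,x)$ active at $U$ or at $U'$, split the scale of state $s$ between $x-1$ and $x$. This divides $X^S$ into at most $(2w+1)^n$ products of intervals, called *cells*.

A unit step inside a cell changes membership in neither $U$ nor $U'$. Hence $I$ is a union of cells. Let $V$ be the set of corners of the cells contained in $I$. Its cardinality is bounded. An *edge of direction $s$* is a pair $(v,v')$ of corners of one such cell that differ only in $s$, with $v(s)<v'(s)$.

For $f\in I$ put

$$t(f)=|\{v\in V: f\succsim v\}|+|\{v\in V:f\succ v\}|.$$

This is nondecreasing with respect to $\succsim$, and acts with the same $t$ compare in the same way with every element of $V$. If $f$ is indifferent to an element of $V$, put $u(f)=(t(f),0,0)$.

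Otherwise $f$ is strictly between the least and the greatest corner of its cell, by M. Pass from the former to the latter by raising one state at a time. Some edge on this path satisfies $v'\succ f\succ v$. Among all edges with this property, choose the first in the lexicographic order of $2n$-tuples. This choice depends only on $I$ and $t(f)$. Let $s$ be its direction, and put

$$x(f)=\min\{x: x\{s\}v\succsim f\}.$$

By M,

$$v(s)<x(f)\le v'(s).\tag{2}$$

Let $\varepsilon(f)=1$ if $x(f)\{s\}v\sim f$, and $\varepsilon(f)=0$ otherwise. Put $u(f)=(t(f),x(f),\varepsilon(f))$.

With triples ordered lexicographically, $f\succsim g$ implies $u(f)\ge u(g)$ on $I$. So the level sets of $u$ are bands.

Start with the band $X^S$. In round $j$, apply this construction to every current band, and call the resulting function $u_j$. The bands after round $j$ are the classes of the relation $E_j$ of being tied on $u_1,\dots,u_j$.

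**Step 2: $w+1$ rounds suffice.** Say that $(s,x)$ *spans* a band $J$ if, for some act $h$,

$$x\{s\}h\ \succ\ f\ \succ\ (x-1)\{s\}h\qquad\text{for all }f\in J.$$

Such a threshold is active at both boundary cuts of $J$, and it spans every band contained in $J$.

Let $J$ be a level set of $u$ in $I$ that is not a single indifference class. Its acts are not indifferent to an element of $V$, and they have $\varepsilon=0$. So $J$ is spanned by the threshold $(s,x(f))$, $f\in J$. By (2), this threshold lies inside a cell. It is therefore inactive at the boundary cuts of $I$, and does not span $I$.

By induction, a band that is not an indifference class after round $j$ is spanned by at least $j$ distinct thresholds. Lemma 2 gives $j\le w$. Hence $E_{w+1}$ is indifference, and $u_1,\dots,u_{w+1}$ represent $\succsim$ lexicographically.

**Step 3: each $u_j$ is a score of bounded size.** The trivial relation $E_0$ is simple. Assume that $E_{j-1}$ is simple, and let $I$ be the $E_{j-1}$-class of a variable act $f$. Each of the following conditions, with $f$ among its variables, is expressed by a formula of bounded length in the preceding ones, and is therefore simple.

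- "$h\in U$" and "$h\in U'$", by their definitions.
- "$(s,x)$ is active at $U$ or $U'$". The relation $x=y+1$ needed here is a conjunction of two tests.
- "$v\in V$". This says that $v\in I$ and that, for each $s$, either $v(s)\in\{1,m\}$ or one of $(s,v(s))$, $(s,v(s)+1)$ is active.
- "$(v,v')$ is an edge of direction $s$". This says that $v,v'\in V$ agree outside $s$, that $v(s)<v'(s)$, and that no $(s,x)$ with $v(s)<x\le v'(s)$ is active.
- "$t(f)=t$", for each of the boundedly many values $t$, since $|V|$ is bounded.
- "$f$ is indifferent to an element of $V$", "$(v,v')$ is the edge chosen for $f$" and "$\varepsilon(f)=1$".
- "The edge $(v,v')$ chosen for $f$ has direction $s$, and $x\{s\}v\succsim f$", as a condition on $(x,f)$ with $x$ attached to $s$.

Apply Lemma 1 to the last condition, for each $s$. We obtain a partition of $X^S$ into boundedly many simple pieces. On each piece, $u_j(f)$ is either constant or equal to $(t,\rho(f(s')),\varepsilon)$, with $t,s',\varepsilon$ fixed and $\rho$ nondecreasing. Thus $u_j$ is a score of bounded size, and $E_j$ is simple. Since the number of rounds is bounded, i) follows.

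In the local case, Lemma 1 gives $s'=s$. Put $u_{j,s}(f)=u_j(f)$ if an edge of direction $s$ is chosen for $f$, and $u_{j,s}(f)=(t(f),0,0)$ otherwise. This is a local score reading $s$. Within a band, $t(f)$ determines the direction, so comparing $(u_{j,s})_{s\in S}$ lexicographically is the same as comparing $u_j$. Hence $E_j$ is again a Boolean combination of boundedly many local tests, and ii) follows.

**Step 4: infinite chains.** For every nonempty finite $F\subseteq X$, the restriction of $\succsim$ to $F^S$ satisfies the same axioms. It is therefore a lexicographic rule. After padding with constant tests, all these rules have the same length and size.

The *scheme* of a rule lists the states occurring in each test and the states $s_\tau$. There are finitely many schemes. Take an ultrafilter on the finite subsets of $X$ that contains $\{F:x\in F\}$ for every $x$. Almost all $F$ have the same scheme.

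For each recoding in that scheme, let $\alpha(x)$ be the class of $(\alpha_F(x))_F$ in the ultraproduct of the corresponding chains. Then $\alpha$ is a recoding, and $\alpha(x)\ge\beta(y)$ holds exactly when $\alpha_F(x)\ge\beta_F(y)$ for almost all $F$. Comparing two acts involves finitely many such conditions. The limit rule therefore compares them as almost all the finite rules do, that is, as $\succsim$ does. Locality is a property of the scheme and is preserved. ∎

The theorem shows where compensation between states can occur. A rule may count votes or compare likelihoods when it classifies an act. Beyond this finite classification, each step listens to one consequence, and later steps only break ties. On a finite scale, the content of the theorem lies in the fact that its bounds do not involve $|X|$.

The scores can also be expressed in the language of qualitative utility.

**Corollary 1** *Let $X$ be finite, and assume S1, M and Q($k$). In Theorem 1 i), the scores can be chosen so that, on each class of acts tied on $u_1,\dots,u_{j-1}$, the score $u_j$ has the max–min form (1). The maps $\beta_{i,s}$ may depend on the class, and $N$ is bounded.*

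*Proof.* Use the scores constructed above. The class $I$ is simple. It is therefore a union of boundedly many sets $Z_i$, each defined by a conjunction of tests, on each of which $u_j$ is a recoding of one consequence. With $\max\emptyset=-\infty$, put

$$\beta_{i,s}(x)=\max\{u_j(h):h\in Z_i,\ h(s)\le x\}.$$

Let $f\in I$ and $c_i=\min_s\beta_{i,s}(f(s))$. If $f\in Z_i$, then $c_i\ge u_j(f)$.

Conversely, suppose $c_i>-\infty$. For each $s$, choose $h_s\in Z_i$ attaining the maximum that defines $\beta_{i,s}(f(s))$. The coordinatewise minimum $h$ of these acts lies in $Z_i$ and satisfies $h\le f$ and $u_j(h)=c_i$. Since $f\succsim h$ and both lie in $I$, we get $c_i\le u_j(f)$. ∎

Thus at most $w+1$ successive max–min evaluations produce any such weak order.

### 4.3 MODELS WITH A TRANSITIVE STRICT PREFERENCE

We now allow incomparability and intransitive indifference. The argument adapts the representation of a partial order by its linear extensions (Dushnik and Miller (1941)), taking care that the extensions remain qualitative.

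**Theorem 2** *Let $S$ have $n$ states, let $X$ be any chain, and let $\succsim$ satisfy QT, M and Q($k$). There is a family of monotone lexicographic rules, with length and size bounded in terms of $n$ and $k$, such that $f\succ g$ if and only if every rule of the family strictly prefers $f$ to $g$. Under LQ($k$), all the scores can be taken local.*

*Proof.* Fix $f_0,g_0$ with not$(f_0\succ g_0)$. It suffices to find such a rule $\succsim^*$ whose strict part contains $\succ$ and which satisfies $g_0\succsim^*f_0$. Suppose first that $X$ is finite.

Write $f\,R\,g$ if $f\succ g$ or $f\ge g$. By QT and M, $R$ is a preorder, and $f\,R\,f'\succ g'\,R\,g$ implies $f\succ g$. Define

$$f\,R'\,g\iff f\,R\,g\ \text{ or }\ (f\,R\,g_0\text{ and }f_0\,R\,g).$$

Then $R'$ is a preorder and $g_0\,R'\,f_0$. If $f\succ g$, then $f\,R'\,g$ but not $g\,R'\,f$. Indeed, $g\,R\,f$ would give $g\succ g$, while $g\,R\,g_0$ and $f_0\,R\,f$ would give $f_0\succ g_0$.

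Let $D(f)=\{h:f\,R'\,h\}$, and list all acts lexicographically as $n$-tuples. Put $f\succsim^*g$ if $D(f)=D(g)$, or if the first act in their symmetric difference belongs to $D(f)$. This is a weak order containing $R'$. So it satisfies M, and $g_0\succsim^*f_0$. If $f\succ g$, then $D(g)\subsetneq D(f)$, so $f\succ^*g$.

The definition of $\succsim^*$ is a formula of bounded length in simple relations. Hence $\succsim^*$ is simple, and Theorem 1 applies to it.

For infinite $X$, construct such a rule on every finite $F$ containing the consequences of $f_0$ and $g_0$, and pass to the limit as in Step 4. Each instance of the required properties concerns finitely many acts, so it holds in the limit. ∎

### 4.4 HIERARCHIES OF CRITERIA

Under QI($q$) we can say more, with an explicit bound that is also independent of $n$.

**Definition 5** *On a product $B=\prod_sY_s$ of subsets of $X$, a* criterion *is a state $s$ together with a partition of $Y_s$ into intervals. It compares two acts by the intervals containing their consequences in $s$. A* priority rule *is a list of criteria in which the first that is not tied decides. If all are tied, the acts are indifferent.*

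The next lemma uses the standard device of colouring the greedy cliques of an indifference graph alternately.

**Lemma 3** *Let $X$ be finite, assume M and QI($q$), and fix a state with word map $W$. Then $X$ can be partitioned into fewer than $5^q$ sets, called* kinds, *such that in each kind $Y$:*

*a) The words $W(x,y)$ with $x\ge y$ in $Y$ form a chain $\kappa_0<\dots<\kappa_r$, and $W(y,y)=\kappa_0$ for all $y\in Y$.*

*b) For $1\le i\le r$, there is a partition of $Y$ into intervals in which $x\ge y$ lie together exactly when $W(x,y)<\kappa_i$.*

*c) For $1\le i\le r$, there are $x>y>z$ in $X$ with $W(x,y)=W(y,z)=W(x,z)=\kappa_i$.*

*Proof.* We split $X$ three times.

First, group the elements $y$ according to the chain of words $C=\{W(x,y):x\in X,\ x\ge y\}$. Its least element is $W(y,y)$, so a) holds in each group and in all its subsets.

Second, fix a group and a nonminimal $\kappa\in C$. Cut the group into consecutive runs. A run starts at the least remaining element $z$ and contains all the elements $x\ge z$ of the group with $W(x,z)<\kappa$. Two elements $x\ge y$ of one run have $W(x,y)<\kappa$. If the indices of their runs differ by at least two, then $[y,x]$ contains the starting points of two consecutive runs, so $W(x,y)\ge\kappa$.

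Split the group by the parity of the run, for every nonminimal $\kappa$. Then b) holds in the resulting subgroups and in all their subsets. Moreover, within a subgroup, $x>y>z$ and $W(x,y)=W(y,z)=\kappa$ imply $W(x,z)=\kappa$. To see this, use the runs of the successor of $\kappa$ in $C$, if there is one.

Third, consider a nonminimal $\kappa\in C$ for which a subgroup contains no such triple. Mark $y$ if $W(x,y)=\kappa$ for some $x>y$ of the subgroup. In any pair $x>y$ with word $\kappa$, the element $y$ is marked and $x$ is not. Splitting by these marks, for all such $\kappa$, removes these words and gives c).

A group yields at most $4^{|C|-1}$ kinds. Summing over the possible sets $C$ gives at most $(5^q-1)/4$. ∎

**Theorem 3** *Let $X$ be finite and let $\succsim$ satisfy QT, M and QI($q$). For each state, $X$ can be partitioned into fewer than $5^q$ kinds, each carrying at most $q-1$ criteria, so that on every product $B$ of kinds:*

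*i) $\succ$ is the intersection of the strict parts of a nonempty family of priority rules on these criteria;*

*ii) under S1, $\succsim$ is a single priority rule on these criteria.*

*Proof.* Take the kinds of Lemma 3 and fix $B=\prod_sY_s$. Write $\kappa_{s,0}<\dots<\kappa_{s,r_s}$ for the words in a), and $\kappa_{s,-i}$ for the reversal of $\kappa_{s,i}$. Then $\kappa_{s,i}$ increases with $i\in\{-r_s,\dots,r_s\}$.

A pair of acts, in $B$ or not, has *profile* $a$ if $W_s(f(s),g(s))=\kappa_{s,a_s}$ for all $s$. Every pair in $B$ has a profile, and every profile occurs in $B$. Let $P$ be the set of profiles of the pairs $f\succ g$. It is upward closed, and $0\notin P$. The criterion $(s,i)$ given by b) is tied if $|a_s|<i$, and otherwise follows the sign of $a_s$.

For an integer vector $b$ with $0\le b_s\le r_s$, put

$$P_b=\{a\in P:|a_s|\le b_s\text{ for all }s\},$$
$$T_b=\{s: b_s>0\text{ and }a_s=-b_s\text{ for some }a\in P_b\}.$$

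Let $b[T]$ be the profile equal to $-b$ on $T$ and to $b$ elsewhere. We claim that

$$P_b\ne\emptyset\ \Longrightarrow\ b[T_b]\in P.\tag{3}$$

Each $a\in P_b$ can be raised to $b[T]$ with $T=\{s:a_s=-b_s<0\}$. It therefore suffices to show that $b[T],b[T']\in P$ implies $b[T\cup T']\in P$.

In each state with $b_s>0$, distribute the triple from c) for $\kappa_{s,b_s}$ among $f(s),g(s),h(s)$ as follows.

| State | Order |
|---|---|
| outside $T\cup T'$ | $f(s)>g(s)>h(s)$ |
| in $T\setminus T'$ | $g(s)>h(s)>f(s)$ |
| in $T'\setminus T$ | $h(s)>f(s)>g(s)$ |
| in $T\cap T'$ | $h(s)>g(s)>f(s)$ |

Where $b_s=0$, give the three acts a common consequence in $Y_s$. The profiles of $(f,g)$, $(g,h)$ and $(f,h)$ are $b[T]$, $b[T']$ and $b[T\cup T']$. So QT proves (3).

Now build a priority rule, starting from $b=(r_s)_s$. While $P_b\neq\emptyset$, choose $s\notin T_b$ with $b_s>0$, append the criterion $(s,b_s)$, and decrease $b_s$ by one. Such an $s$ exists, since otherwise $b[T_b]\le0$ and (3) would give $0\in P$.

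At each stage, the undecided profiles are exactly those with $|a_s|\le b_s$ for all $s$. Every $a\in P$ is eventually decided. It is decided in favour of the first act, because the chosen state is outside $T_b$. So the strict part of every rule built in this way contains $\succ$.

For i), fix $a\notin P$. As long as $a$ is undecided and $P_b\ne\emptyset$, some $s\notin T_b$ has $a_s<b_s$. Otherwise $a\ge b[T_b]$, contradicting (3). This $s$ has $b_s>0$, and we choose it. The resulting rule never decides $a$ in favour of the first act, which proves i).

For ii), let $e_s$ be the unit vector of state $s$, and suppose $P_b\ne\emptyset$. By (3), the profile equal to $0$ on $T_b$ and to $b$ elsewhere is in $P$. Realize it by two acts of $B$ that agree wherever it vanishes, and pass from one to the other by changing one state at a time. By S1, some step is a strict improvement. So $b_se_s\in P$ for some $s\notin T_b$, and we choose this $s$.

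Let $a$ be an undecided profile with $a_s=b_s$. Realize it by a pair $(f,h)$ that uses the top and the bottom of the triple from c) in state $s$, and elements of $Y_t$ in each other state $t$. Obtain $g$ from $f$ by using the middle of the triple in $s$.

Then $f\succ g$, since its profile is $b_se_s$. The pair $(h,g)$ has profile $-a$, which is not in $P$ because $s\notin T_b$. So $g\succsim h$, whence $f\succ h$ and $a\in P$. By symmetry, every decision of the new criterion agrees with $\succ$.

When the construction stops, an undecided profile $a$ satisfies $a\notin P$ and $-a\notin P$. By completeness, it gives indifference. ∎

Under QI with at least three consequences, $X$ itself satisfies a), b) and c). The proof then yields the unanimity of lexicographic orders of states, and a single such order under S1. Under M, this recovers the structure found by Fargier and Perny. In general, the exponential number of kinds cannot be avoided.

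**Proposition 2** *Let $\ell\ge1$, $q=2\ell+1$ and $n\ge q$. There is an expected utility preference on a finite scale, satisfying M and QI($q$), with the following property. If every product of kinds is ordered by a priority rule, then some state has at least $2^\ell$ kinds.*

*Proof.* Let $X=\{0,1\}^\ell$, ordered lexicographically, with utility $\sum_j\eta^jx_j$. Take a probability close to uniform under which distinct events have distinct probabilities. For small $\eta>0$, the first digit at which two acts differ in some state decides their comparison. Each state then needs to report only its own first differing digit and its sign, or equality. So QI($q$) holds.

Suppose that every state has fewer than $2^\ell$ kinds. Each state then has a pair of distinct consequences of one kind. As $n>2\ell$, three of these pairs first differ at the same digit. Keep the other states fixed. A gain in any two of the three states outweighs a loss in the third. In a priority rule, however, the first criterion that separates one of the three pairs makes its state prevail over the other two. ∎

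## 5 CONCLUSIONS

The lexicographic structure found by Fargier and Perny survives the removal of independence. For monotone weak orders on all acts, it follows from the finiteness of the ordinal information used in a comparison. What is gained is the freedom seen in Examples 1 to 3: a state may be read at several resolutions, its reading may depend on a finite classification of the act, and that classification may select the state.

Transitivity cannot be weakened to acyclicity. Let $X=\mathbb Z$ and $n=2$. Put $f\succ g$ when $f-g\ge(2,-1)$ or $f-g\ge(-1,2)$, and $f\succsim g$ when not$(g\succ f)$. This preference satisfies M and LQ(4). It is acyclic because each strict improvement raises the sum of the consequences.

Suppose that $\succ$ were contained in the strict part $\succ^*$ of a lexicographic rule. The set $\{f:f\succ^*(0,0)\}$ contains $(2j,-j)$ for every $j\ge1$, and it is a finite union of sets closed under minimum. One of these sets contains infinitely many such points, hence a point $(2i,-j)$ with $i\ge1$ and $j\ge4i$. But $2i$ strict improvements lead from this point to $(0,0)$, a contradiction.

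Several questions remain. The bound on the size of the scores in Theorem 1 comes from repeated elimination and is very large, and we do not know its true order of growth. Theorem 2 gives no bound on the number of rules. Finally, the proofs use monotonicity and the whole set $X^S$, so they do not cover restricted sets of feasible acts or preferences that vary with the menu.

## References

Bojańczyk, M., Kiefer, S. and Lhote, N. (1999+20 = 2019). String-to-string interpretations with polynomial-size output. *Proc. ICALP*. arXiv:1905.13190.

Bouyssou, D. and Marchant, T. (2013). Multiattribute preference models with reference points. *European Journal of Operational Research* 229.

Bouyssou, D. and Pirlot, M. (2002). Nontransitive decomposable conjoint measurement. *Journal of Mathematical Psychology* 46.

Bouyssou, D. and Pirlot, M. (2005). A characterization of concordance relations. *European Journal of Operational Research* 167.

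Dubois, D., Fargier, H. and Perny, P. (2003). Qualitative decision theory with preference relations and comparative uncertainty: an axiomatic approach. *Artificial Intelligence* 148.

Dubois, D. and Prade, H. (1995). Possibility theory as a basis for qualitative decision theory. *Proc. IJCAI*.

Dushnik, B. and Miller, E. W. (1941). Partially ordered sets. *American Journal of Mathematics* 63.

Fargier, H. and Perny, P. (1999). Qualitative models for decision under uncertainty without the commensurability assumption. *Proc. UAI*. arXiv:1301.6694.

Fishburn, P. C. (1975). Axioms for lexicographic preferences. *Review of Economic Studies* 42.

Gevers, L. (1979). On interpersonal comparability and social welfare orderings. *Econometrica* 47.

Pakhomov, F. and Zapryagaev, A. (2022). Linear orders in Presburger arithmetic. arXiv:2209.11598.

Perny, P. and Rolland, A. (2006). Reference-dependent qualitative models for decision making under uncertainty. *Proc. ECAI*.

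Ramakrishnan, J. (2013). Definable linear orders definably embed into lexicographic orders in o-minimal structures. *Proceedings of the AMS* 141.

Roberts, K. W. S. (1980). Possibility theorems with interpersonally comparable welfare levels. *Review of Economic Studies* 47.

Rolland, A. (2013). Reference-based preferences aggregation procedures in multi-criteria decision making. *European Journal of Operational Research* 225.

Savage, L. J. (1954). *The Foundations of Statistics*. Wiley.

Simon, P. (2011). On dp-minimal ordered structures. *Journal of Symbolic Logic* 76.
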